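# Improper Learning of Rectifier Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

### Linear regions, sample size and conditional lower bounds

**Abstract**

Agnostic improper learning of classifiers given by rectifier networks with $k$ hidden layers of $n$ nodes and $d$-dimensional input is studied, for fixed $k$ and $d$. With unlimited computation, $O(n^2\log n/\epsilon^2)$ examples suffice for excess error $\epsilon$. A polynomial-time learner is given that uses $O(n^{kd}\log n/\epsilon^2)$ examples, where $n^{kd}$ is the order of the largest number of linear regions of such a network. The exponent $kd$ is shown to be optimal if Goldreich's generator, with a suitable predicate, is pseudorandom on all expanders: for every $\delta>0$ and every sufficiently small $\epsilon\ge1/\mathrm{poly}(n)$, no polynomial-time learner succeeds with $n^{kd-\delta}/\epsilon^2$ examples. For statistical query learners a lower bound with the same exponent is proven unconditionally. An arbitrary local pseudorandom generator of polynomial stretch gives the exponent $(k-1)d+1$. This is optimal for one-dimensional input, where the bound $n^{k-\delta}$ holds even without noise.

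**Contents**

1 Introduction
2 Networks and Efficient Learners
3 Sample Complexity of Efficient Learning
4 Networks with Pseudorandom Output
5 Discussion

## 1 Introduction

The amount of data needed to fit a statistical model is usually governed by its number of parameters. For neural networks this is expressed by bounds on the estimation error of the empirical risk minimizer. That estimator is hard to compute, which is the motivation for improper learning: the networks are placed in a larger class over which optimization is easy. A larger class requires more data, and the question is how much more is unavoidable.

De Mol [20] proved with a wavelet kernel that rectifier networks with one hidden layer, one-dimensional input and bounded weights are improperly learnable in polynomial time. He asked for extensions to multidimensional input and to several hidden layers. We determine what these extensions cost, for arbitrary polynomial-time methods and not only for kernels. We consider classification error, keep the dimension $d$ and the depth $k$ fixed, and measure the size of a network by its number of nodes per layer $n$.

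Both extensions are possible, with no restriction on the weights, from about $n^{kd}$ examples. The learner uses only that a network is piecewise linear on a hierarchy of polyhedra. This looks wasteful, because the $n^{kd}$ pieces are determined by $O(n^2)$ parameters. Our main result is that, under an assumption on Goldreich's pseudorandom generator, no polynomial-time learner can lower the exponent, for any $k$ and $d$. Under this assumption the sample size of efficient agnostic learning is therefore governed by the number of linear regions. That number has the order of the number of parameters only if $d=1$ and $k\le2$. We also prove an unconditional version for statistical queries, and a version under a more standard assumption that loses a factor $n^{d-1}$.

Chapter 2 contains the definitions, earlier work and the hardness assumptions. In Chapter 3 the results are stated and the upper bound is proven. In Chapter 4 we construct networks with pseudorandom output and deduce the lower bounds. The main step is to show that projections of a large subset of a $d$-dimensional grid form an expander. This lets a single layer of about $m$ nodes select among almost $m^d$ blocks of the output of a generator.

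## 2 Networks and Efficient Learners

In this chapter we define the learning problem, place it among earlier results, and state two assumptions. Throughout, $k,d\ge1$ are fixed, and constants and degrees of polynomials may depend on them. We write $[q]=\{1,\dots,q\}$.

### 2.1 Definition and interpretation

Let $\sigma(z)=\max(0,z)$, applied coordinatewise. For $n\ge2$, the class $\mathcal N_{k,n,d}$ consists of the functions
$$f=A_{k+1}\circ\sigma\circ A_k\circ\dots\circ\sigma\circ A_1:\mathbb R^d\to\mathbb R,$$
where the $A_\ell$ are affine and each hidden layer has at most $n$ nodes. A network defines the classifier $\operatorname{sgn}f$, with $\operatorname{sgn}0=-1$. For a random pair $(X,Y)\in[0,1]^d\times\{-1,1\}$ put
$$\operatorname{err}(h)=\Pr(h(X)\ne Y),\qquad \operatorname{opt}=\inf_{f\in\mathcal N_{k,n,d}}\operatorname{err}(\operatorname{sgn}f).$$

A *learner with accuracy $\epsilon$* receives $N$ independent examples. For every distribution it must return, with probability at least $2/3$, a classifier $h$ with $\operatorname{err}(h)\le\operatorname{opt}+\epsilon$. The classifier need not be a network. The learner is *efficient* if it runs in time $\mathrm{poly}(n,1/\epsilon)$ and returns a Boolean circuit for $h$. In statements about running time, inputs have a polynomial number, at least $n$, of binary digits per coordinate, and uniform distributions refer to this grid.

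A *statistical query learner* [18] with tolerance $\tau$ sees no examples. It adaptively chooses functions $\chi(x,y)\in[-1,1]$ and receives $E\chi(X,Y)$ up to an adversarial error of at most $\tau$. Tolerance $N^{-1/2}$ corresponds to averages over $N$ examples. Its computation is not restricted.

A network has $O(n)$ parameters if $k=1$ and $O(n^2)$ otherwise. By the VC dimension bound of Bartlett et al. [6], empirical risk minimization therefore needs only
$$N=O\big(n^{\min(k,2)}\log n/\epsilon^2\big)\tag{1}$$
examples. The largest number of linear regions of a network is much greater in general. It has order $n^{kd}$, by Montúfar et al. [21] and Raghu et al. [24].

### 2.2 Historical overview

Zhang et al. [27] introduced a recursive kernel for the improper learning of networks with smooth activation functions. Goel et al. [13] treated rectifier networks with bounded weights, in time polynomial in $d$ and exponential in a power of $1/\epsilon$. For one-dimensional input, Nakhleh and Nowak [22] showed that depth enlarges a class with a fixed variation norm only by a constant factor. In our lower bounds the weights grow polynomially with $n$.

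That pseudorandom functions obstruct learning was observed by Valiant [26], using the construction of Goldreich, Goldwasser and Micali [15]. Hardness results for the improper learning of networks were obtained by Klivans and Sherstov [19], Daniely and Vardi [10] and Chen et al. [8], among others. In these results the dimension grows. In fixed dimension, exact training of one hidden layer is possible in time exponential in $n$ [5] and is NP-hard already for $d=2$ [12]. The latter result does not restrict improper learners.

Decatur et al. [11] showed that efficient learners can need more examples than unrestricted ones. The closest result of this type is due to Daniely et al. [9], who obtained such a gap for halfspaces over sparse vectors of high dimension.

We use several known ideas. The tree of seeds is from [15], and local generators were applied to networks in [10]. Reading the digits of the input layer by layer underlies the constructions in [6, 21]. Obtaining limited independence from expanders is due to Siegel [25]. For $d=1$ our upper bound is essentially the classical dynamic program for segmented regression, see [1]. What we add is a way to run a generator inside a network that loses no layer, and only an arbitrarily small power of $n$ in each layer.

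### 2.3 Hardness assumptions

A sequence of random bit strings of length $\mathrm{poly}(\lambda)$ is *pseudorandom* if circuits of size $\mathrm{poly}(\lambda)$ distinguish it from uniform strings only with advantage $\lambda^{-\omega(1)}$. A *pseudorandom generator* maps a uniform seed $s\in\{0,1\}^\lambda$ to a pseudorandom string.

**Assumption A.** *For every $c>1$ there are a constant $D$ and a pseudorandom generator $\{0,1\}^\lambda\to\{0,1\}^{\lfloor\lambda^c\rfloor}$ in which each output bit depends on at most $D$ bits of the seed.*

This is the usual assumption of local generators with polynomial stretch [16, 17].

The main candidate is due to Goldreich [14]. Consider a hypergraph on $[\lambda]$ whose edges are ordered $R$-tuples of distinct vertices. We call it an *expander* if any $t\le\lambda^{0.99}$ edges together contain at least $0.9Rt$ vertices. For a predicate $P:\{0,1\}^R\to\{0,1\}$, Goldreich's generator has one output bit $P(s[e_1],\dots,s[e_R])$ for each edge $(e_1,\dots,e_R)$.

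**Assumption B.** *For every $c>1$ there are infinitely many $R$ for which some predicate $P$ on $R$ bits makes Goldreich's generator pseudorandom on every sequence of expanders with $\lambda\to\infty$ vertices and at most $\lambda^c$ edges.*

This is a constant-locality form of the expander-based assumption studied by Applebaum and Raykov [4]. Candidate predicates are analyzed in [3]. Our proofs allow $0.99$ and $0.9$ to be replaced by any larger constants below $1$.

Assumption B is stronger than pseudorandomness on random hypergraphs, since it concerns every expander. Oliveira et al. [23] have pointed out that expanders with a simple structure may weaken generators of this kind. For this reason we also give results that use only Assumption A, or no assumption.

## 3 Sample Complexity of Efficient Learning

We first state all results and then prove the upper bound.

### 3.1 Technical summary

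**Theorem 3.1.** *There is an efficient learner for $\mathcal N_{k,n,d}$ with accuracy $\epsilon$ that uses $O(n^{kd}\log n/\epsilon^2)$ examples. For hidden layers of sizes $n_1,\dots,n_k\le n$, the factor $n^{kd}$ may be replaced by $(n_1\cdots n_k)^d$.*

The main theorem shows that the exponents of $n$ and $\epsilon$ are both optimal.

**Theorem 3.2.** *Suppose that Assumption B holds. For all $k,d\ge1$ and $\delta>0$ there is an $\epsilon_0>0$ with the following property. If $1/\mathrm{poly}(n)\le\epsilon\le\epsilon_0$, then every efficient learner for $\mathcal N_{k,n,d}$ with accuracy $\epsilon$ uses*
$$N>n^{kd-\delta}/\epsilon^2$$
*examples for all large $n$. If also $\epsilon\le n^{-\delta}$, this is true even for learners that only have to succeed when $X$ is uniform on $[0,1]^d$.*

Comparison with (1) gives a polynomial gap between efficient and unrestricted learners whenever $d\ge2$ or $k\ge3$. For one hidden layer in the plane the exponents are $2$ and $1$. For five hidden layers in dimension three they are $15$ and at most $2$.

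For statistical queries no assumption is needed.

**Theorem 3.3.** *For all $k,d\ge1$ and $\delta>0$ there are $\epsilon_0,c>0$ such that the following holds for large $n$ and all $0<\epsilon\le\epsilon_0$. Every statistical query learner for $\mathcal N_{k,n,d}$ with accuracy $\epsilon$ and tolerance $\tau\ge(n^{kd-\delta}/\epsilon^2)^{-1/2}$ makes at least $2^{n^c}$ queries.*

Under Assumption A we lose $d-1$ in the exponent, whatever the depth.

**Theorem 3.4.** *Suppose that Assumption A holds. For all $k,d\ge1$ and $\delta>0$ there is an $\epsilon_0>0$ such that, for $1/\mathrm{poly}(n)\le\epsilon\le\epsilon_0$, every efficient learner for $\mathcal N_{k,n,d}$ with accuracy $\epsilon$ uses more than $n^{(k-1)d+1-\delta}/\epsilon^2$ examples for all large $n$. This is true even if $X$ is known to be uniform on $[0,1]^d$.*

The labels in these three theorems are noisy. Most of the lower bound remains without noise.

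**Theorem 3.5.** *Fix $k,d\ge1$, $\delta>0$ and $0<\epsilon<1/2$. Consider efficient learners with accuracy $\epsilon$ that only have to succeed when $Y=f(X)$ almost surely for a network $f$ in the class.*

*(i) Suppose that Assumption B holds, or that $d=1$ and Assumption A holds. Then such a learner for $\mathcal N_{k,n,d}$ uses more than $n^{(k-1)d+1-\delta}$ examples for all large $n$.*

*(ii) Suppose that Assumption B holds, and let the $k$ hidden layers be followed by one more of a sufficiently large constant size, depending on $k,d,\delta$. Then such a learner uses more than $n^{kd-\delta}$ examples for all large $n$.*

By Theorem 3.1 the exponent in (ii) is optimal, and so is the exponent in (i) for $d=1$. All lower bounds use only networks with integer weights and biases of size $O(n^2)$.

The setting of [20] is one-dimensional input with a convex loss. For the hinge loss we obtain the exponent at every depth.

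**Corollary 3.6.** *Suppose that Assumption A holds, and fix $k$, $\delta>0$ and $0<\epsilon<1/2$. To find efficiently a predictor whose risk $E\max(0,1-Yh(X))$ is within $\epsilon$ of the best in $\mathcal N_{k,n,1}$, $O(n^k\log n)$ examples suffice, and $n^{k-\delta}$ examples do not for large $n$.*

*Proof.* Truncating a network $f$ to $[-1,1]$ does not increase its hinge risk. The truncation equals the mean of $\operatorname{sgn}(f-t)$ over $t\in[-1,1]$, and the loss is linear on $[-1,1]$. Hence the hinge risk of $f$ is at least $2\operatorname{opt}$. A classifier $h$ has hinge risk $2\operatorname{err}(h)$, so Theorem 3.1 gives the upper bound.

For the lower bound, the networks in Theorem 3.5(i) have hinge risk zero, and $\operatorname{err}(\operatorname{sgn}h)$ is at most the hinge risk of $h$. □

### 3.2 Proof of Theorem 3.1

Linear regions can have many facets, so we cannot search over them directly. We replace them by the hierarchical cuttings of Chazelle.

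**Lemma 3.7** ([7])**.** *There is a constant $C=C(d)$ such that for any $n\ge1$ hyperplanes in $\mathbb R^d$ there is a rooted tree of polyhedra with the following properties.*

- *The root is $\mathbb R^d$, and each node is an intersection of at most $C$ closed halfspaces.*
- *Each internal node is the union of its at most $C$ children, which have disjoint interiors.*
- *There are at most $Cn^d$ leaves, and none of the hyperplanes meets the interior of a leaf.*

This is the hierarchical $(1/n)$-cutting of [7], with each final simplex split along the at most one hyperplane that crosses it.

Put $T=C^{k+1}(n_1\cdots n_k)^d$, and call a polyhedron *simple* if it is an intersection of at most $(k+1)C$ closed halfspaces.

*The tree of a network.* Given a network $f$, apply Lemma 3.7 to the zero sets of the nonconstant node inputs of the first layer. On each leaf $\Delta$ the node inputs of the second layer are affine. Attach to $\Delta$ the tree for their zero sets, intersected with $\Delta$, and discard polyhedra with empty interior. Continue through all hidden layers, and finally with the output node. The result is a tree of simple polyhedra with at most $T$ leaves, and $\operatorname{sgn}f$ is constant on the interior of each leaf.

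*The algorithm.* Let $\mathcal A$ be the family of the sets $\{i:X_i\in\Delta\}$ with $\Delta$ simple. Halfspaces cut out at most $(N+1)^{d+1}$ subsets of the sample. These can be listed by adding one point at a time and testing separability by linear programming. So $\mathcal A$ can be listed in polynomial time, with one polyhedron for each member.

A *sample tree* has root $[N]$, nodes in $\mathcal A$ and a sign on each leaf. The children of an internal node partition it into between $2$ and $C$ nonempty sets. Let $e(A,t)$ be the least number of errors on $A$ of such a tree with root $A$ and at most $t$ leaves. Then $e(A,t)$ is the smaller of the minority count of the labels in $A$ and
$$\min\sum_i e(A_i,t_i),$$
where the minimum is over the allowed partitions $(A_i)$ of $A$ and positive integers $t_i$ with sum at most $t$. Since $C$ is constant, this recursion finds a best sample tree with at most $T$ leaves in time $\mathrm{poly}(N,T)$.

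The classifier $\hat h$ moves an input from each node to the first child whose polyhedron contains it, or to the last child if there is none. It returns the sign of the leaf that is reached. Each sample point reaches its own leaf.

*Comparison with a network.* Let $f$ be any network. By lowering its output bias slightly we may assume that $f(X_i)\ne0$ for all $i$, without changing the signs. Translate its tree by a small generic vector. Then no $X_i$ lies on the boundary of a node, and each $X_i$ lies in a leaf with sign $\operatorname{sgn}f(X_i)$. Remove the nodes without sample points and contract the nodes with one child. This gives a sample tree with at most $T$ leaves. Hence $\hat h$ makes no more errors on the sample than $\operatorname{sgn}f$.

*Estimation error.* Consider all classifiers of the form of $\hat h$, with arbitrary simple polyhedra and at most $T$ leaves. There are $2^{O(T)}$ shapes and choices of signs, and each classifier involves $O(T)$ halfspaces. They therefore realize at most $(N'+1)^{O(T)}$ patterns on $N'$ points, and their VC dimension is $O(T\log T)$.

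Fix a network $f^*$ with $\operatorname{err}(\operatorname{sgn}f^*)\le\operatorname{opt}+\epsilon/3$. By uniform convergence [2, Chapter 4], with $N=O(T\log T/\epsilon^2)$ and probability at least $2/3$, the empirical and true errors differ by at most $\epsilon/3$ for all tree classifiers and for $\operatorname{sgn}f^*$. On this event $\operatorname{err}(\hat h)\le\operatorname{opt}+\epsilon$. □

## 4 Networks with Pseudorandom Output

To learn $M$ independent random signs one needs of the order of $M$ examples. An efficient learner needs as many if the signs are only pseudorandom. In this chapter we place almost $n^{kd}$ pseudorandom signs in the unit cube in such a way that a network correlates with them.

We first describe a kind of computation that a layer can carry out. We then construct expanders for which Goldreich's generator is of this kind, and finally prove the lower bounds.

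### 4.1 Ridge programs

Fix a finite set of *directions* in $\mathbb Z_{\ge0}^d$ that includes the coordinate vectors. Let $Q$ be a power of two with $Q\ge4\|a\|_1$ for every direction $a$. Let $m$ be a power of two and $\Gamma=\{0,\dots,m-1\}^d$.

A point $x_0\in[0,1)^d$ has *address* $(u_1,\dots,u_k)\in\Gamma^k$ if there are $x_1,\dots,x_k\in[0,1)^d$ with
$$mx_{\ell-1}=u_\ell+x_\ell/Q,\qquad \ell=1,\dots,k.\tag{2}$$
The points with a given address form a dyadic cube of side $(Qm)^{-k}$. Different addresses give disjoint cubes.

A *ridge program* with memory $w\ge1$ and locality $D$ computes from an address bit strings $z_1,\dots,z_k$ of length at most $w$. It starts from the empty string $z_0$ and sets
$$z_\ell[c]=F_{\ell,c}\big(\langle a_{\ell,c},u_\ell\rangle,\ z_{\ell-1}\big).$$
Here $a_{\ell,c}$ is a direction, and for each integer $j$ the Boolean function $F_{\ell,c}(j,\cdot)$ depends on at most $D$ bits. Which bits these are may vary with $j$. So each new bit sees the digit $u_\ell$ only through one projection.

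**Lemma 4.1.** *For every ridge program there are $k$ hidden layers of at most $2^{D+1}Qwm+5dm$ nodes such that, on all points with an address, $z_k$ is an affine function of the last hidden layer. For fixed $D$ and $Q$ the weights and biases are integers of size $O(m^2)$.*

*Proof.* Let
$$\Lambda(t)=\sigma(4t+1)-\sigma(4t)-\sigma(4t-1)+\sigma(4t-2).$$
For an integer $i$ and $0\le\xi\le1/4$ we have $\Lambda(i+\xi)=\mathbf 1\{i=0\}$.

We show by induction that $x_\ell$ and $z_\ell$ are affine functions of layer $\ell$, where layer $0$ is the input. For a direction $a$, equation (2) gives
$$m\langle a,x_{\ell-1}\rangle=\langle a,u_\ell\rangle+\xi,\qquad 0\le\xi\le1/4,$$
and $\langle a,u_\ell\rangle$ is an integer between $0$ and $Qm/4$. In particular, for each coordinate $i$,
$$x_{\ell,i}=Q\Big(m\,\sigma(x_{\ell-1,i})-\sum_{j=0}^{m-1}j\,\Lambda(mx_{\ell-1,i}-j)\Big).$$
This takes at most $5dm$ nodes in total.

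For an assignment $\pi$ to some of the bits of $z$, let $\operatorname{dist}_\pi(z)$ be the number of these bits on which $z$ differs from $\pi$. This is an affine function of $z$. With $a=a_{\ell,c}$ we have
$$z_\ell[c]=\sum_{j=0}^{Qm/4}\sum_\pi\Lambda\big(m\langle a,x_{\ell-1}\rangle-j+Qm\operatorname{dist}_\pi(z_{\ell-1})\big),$$
where $\pi$ runs over the assignments to the relevant bits for which $F_{\ell,c}(j,\pi)=1$. Indeed, a term equals $1$ if $\langle a,u_\ell\rangle=j$ and $\operatorname{dist}_\pi(z_{\ell-1})=0$, and equals $0$ otherwise. Each bit takes at most $4(Qm/4+1)2^D\le2^{D+1}Qm$ nodes.

All coefficients in these formulas are integers of size $O(m)$. Substituting the formulas for step $\ell-1$ into the node inputs of step $\ell$ gives integers of size $O(m^2)$. □

### 4.2 Expanders from projections of a grid

We need a hypergraph with almost $m^d$ edges, indexed by points $u\in\Gamma$, in which the $r$-th vertex of an edge depends on one projection of $u$ only. We use the directions
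$$a_r=(1,r,\dots,r^{d-1}),\qquad r\in[R].$$
Any $d$ of them are linearly independent. Hence $d$ projections determine a point, and two distinct points agree in at most $d-1$ projections.

For $d\ge2$ the whole grid does not expand, because it contains sets of constant size in which every point shares every projection with another point. A slight thinning removes all small sets with too many coincidences.

**Lemma 4.2.** *Let $0<\eta<1$, $\gamma=\eta/(3d)$ and $R\ge60d^3/\eta$. For all large $m$ there is a set $U\subset\Gamma$ with $|U|\ge m^{d-\eta}/2$ such that*
$$\sum_{r=1}^R\big|\{\langle a_r,u\rangle:u\in A\}\big|\ge0.95R|A|\tag{3}$$
*for all $A\subset U$ with $|A|\le m^\gamma$.*

*Proof.* Let $A\subset\Gamma$ be a set of size $t$ that violates (3) and is minimal under inclusion. We show that there are few such sets.

For $u\in A$, call $r$ *shared* if another point of $A$ has the same $r$-th projection. Removing $u$ lowers the left side of (3) by the number of directions that are not shared. By minimality this number is less than $0.95R$. So $u$ has more than $R/20$ shared directions.

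Choose a partner in $A$ for each shared direction. No point is chosen more than $d-1$ times. Therefore $u$ has $g=\lceil R/(20d)\rceil$ distinct partners that belong to distinct directions.

Order $A$ uniformly at random, and call $u$ *free* if fewer than $d$ of its $g$ partners precede it. This has probability at most $d/(g+1)\le20d^2/R$. So some order has at most $20d^2t/R$ free points. Every other point is determined by $d$ earlier points and $d$ directions.

We can now describe $A$ by the positions of the free points in the order, their coordinates, and these data for the other points. For $t\le m^\gamma$, the number of minimal violating sets of size $t$ is thus at most
$$2^t\,m^{20d^3t/R}\,(tR)^{dt}\le\big(2R^dm^{2\eta/3}\big)^t.$$

Put each point of $\Gamma$ in $U$ independently with probability $m^{-\eta}$. The probability that $U$ contains a minimal violating set of size at most $m^\gamma$ is at most $\sum_{t\ge1}(2R^dm^{-\eta/3})^t$, which tends to zero. By Chebyshev's inequality $|U|\ge m^{d-\eta}/2$ with probability tending to one. □

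The projections take about $m$ values, whereas (3) holds only up to size $m^\gamma$. We now hash the values to about $m^\gamma$ vertices. This gives expansion in the full range required by Assumption B, and it makes the seed short enough to be kept in the memory of a ridge program.

**Lemma 4.3.** *In Lemma 4.2, suppose also that $R>2000(d+1)/\gamma$, and let $\lambda=R\lfloor m^\gamma/R\rfloor$. For all large $m$ there are maps $\varphi_{r,c}:\mathbb Z\to[\lambda]$, for $r\in[R]$ and $c\in[\lambda]$, such that the edges*
$$e(u,c)=\big(\varphi_{1,c}(\langle a_1,u\rangle),\dots,\varphi_{R,c}(\langle a_R,u\rangle)\big),\qquad(u,c)\in U\times[\lambda],$$
*form an expander. It has at most $\lambda^{d/\gamma+2}$ edges.*

*Proof.* Split $[\lambda]$ into $R$ blocks of equal size. Choose all values $\varphi_{r,c}(j)$ independently and uniformly in the $r$-th block. Then every edge has distinct vertices.

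Fix a set of $t\le\lambda^{0.99}$ pairs $(u,c)$. Applying (3) for each $c$ separately, we see that these pairs involve between $0.95Rt$ and $Rt$ distinct triples $(r,c,\langle a_r,u\rangle)$. Reveal the vertices of the triples one by one. Each repeats an earlier vertex with conditional probability at most $t/(\lambda/R)\le R\lambda^{-0.01}$.

If the edges contain fewer than $0.9Rt$ vertices, then there are more than $Rt/20$ repetitions. This has probability at most $2^{Rt}(R\lambda^{-0.01})^{Rt/20}$. There are at most $m^{(d+1)t}$ sets of $t$ pairs, and $\lambda\ge m^\gamma/2$. So expansion fails with probability at most
$$\sum_{t\ge1}\big(C_R\,m^{d+1-\gamma R/2000}\big)^t,$$
where $C_R$ depends only on $R$. This tends to zero. Finally, the number of edges is at most $m^d\lambda\le\lambda^{d/\gamma+2}$ for large $m$. □

### 4.3 Construction of the networks

The following notion collects what the lower bounds need.

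**Definition 4.4.** A *labelling of order $R$* consists of

- disjoint cells $\Omega_1,\dots,\Omega_M$ of equal volume, each a union of address cubes,
- a predicate $P$ on $R$ bits,
- a random vector $b\in\{-1,1\}^M$.

For every outcome of $b$ there must be $k$ hidden layers of at most $n$ nodes, and an affine function $y$ of the last of them, that takes on each $\Omega_i$ a constant value $y^{(i)}\in\{0,1\}^R$ with
$$b_i=(-1)^{P(y^{(i)})}.$$
The labelling is *exact* if $R=1$ and $P$ is the identity. We write $V$ for the total volume of the cells.

In all constructions $R$ does not depend on $n$, we have $M\le n^{kd}$, and $\lambda=n^{\Theta(1)}$. Pseudorandomness with respect to $\lambda$ and with respect to $n$ is therefore the same.

Let $G$ map a seed $s\in\{0,1\}^\lambda$ to $\mathrm{poly}(\lambda)$ blocks $G_u(s)\in\{0,1\}^\lambda$. Its *tree of seeds* [15] is given by a uniform $s_\emptyset$ and
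$$s_{vu}=G_u(s_v)$$
for words $v$. If $G$ is a local pseudorandom generator, then the list of all seeds at a fixed depth is pseudorandom. To see this, replace $G(s_v)$ by a uniform string one node at a time, from the root downwards. There are polynomially many steps, and each changes the acceptance probability of a polynomial-size circuit by $\lambda^{-\omega(1)}$.

**Proposition 4.5.** *Let $\delta>0$. For all large $n$ there are labellings of constant order with the following properties.*

*(a) Under Assumption B: $b$ is pseudorandom, $M\ge n^{kd-\delta}$ and $V\ge n^{-\delta}$.*

*(b) Without assumptions: $M\ge n^{kd-\delta}$, and any $t$ coordinates of $b$ are independent and uniform, for an even $t$ with $n^{\Omega(1)}\le t\le n^\delta$.*

*(c) Under Assumption B: the labelling is exact, $b$ is pseudorandom and $M\ge n^{(k-1)d+1-\delta}$.*

*Proof.* Let $\eta>0$ be small in terms of $k,d,\delta$, and let $m$ be the largest power of two with $m\le n^{1-\eta}$. Take $R$ large enough for Lemmas 4.2 and 4.3. For (a) and (c), choose $R$ and $P$ as in Assumption B for the exponent $d/\gamma+2$. This is possible because that exponent does not depend on $R$. For (b), let $P$ be the sum modulo $2$.

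Let $G$ be Goldreich's generator for the expander of Lemma 4.3, where $G_u(s)[c]$ is the bit of the edge $e(u,c)$. Consider its tree of seeds. For an address in $U^k$ and $v=(u_1,\dots,u_{\ell-1})$, define
$$z_\ell[r,c]=s_v\big[\varphi_{r,c}(\langle a_r,u_\ell\rangle)\big],\qquad r\in[R],\ c\in[\lambda].\tag{4}$$
By the definition of $G$,
$$s_{vu_\ell}[c]=P\big(z_\ell[1,c],\dots,z_\ell[R,c]\big).\tag{5}$$

Fix $s_\emptyset$. Given the value of $\langle a_r,u_\ell\rangle$, the right side of (4) is one specified bit of $s_v$. This bit is a constant if $\ell=1$. If $\ell>1$, it is a function of $R$ bits of $z_{\ell-1}$ by (5). So (4) defines a ridge program with memory $R\lambda$ and locality $R$. By Lemma 4.1 its layers have $O(m^{1+\eta})=O(n^{1-\eta^2})$ nodes, which is at most $n$ for large $n$.

*(a)* The cells are the cubes with address $v\in U^k$, and $b_v=(-1)^{s_v[1]}$. By (5) we can take $y=(z_k[r,1])_{r\in[R]}$. The vector $b$ is pseudorandom, and
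$$M=|U|^k\ge2^{-k}m^{k(d-\eta)},\qquad V=M(Qm)^{-kd}.$$
For small $\eta$ and large $n$ these satisfy the stated bounds.

*(b)* Use the same cells and signs. Among any $1\le t'\le\lambda^{0.99}$ edges some vertex occurs exactly once, since otherwise they would contain at most $Rt'/2$ vertices. So the sum modulo $2$ of $t'$ output bits of $G$ is the sum of a nonempty set of at most $Rt'$ bits of the seed.

Let $t$ be the largest even integer with $t\le\lambda^{0.99}/R^k$. Take a nonempty set of at most $t$ bits at depth $k$. Group them by their parent and apply the preceding observation to each group. This writes their sum as the sum of a nonempty set of at most $Rt$ bits at depth $k-1$. After $k$ such steps we have the sum of a nonempty set of bits of $s_\emptyset$, which is uniform. Since all these sums are uniform, any $t$ coordinates of $b$ are independent and uniform.

*(c)* Let $J=\lfloor m^{1-\eta}/2\rfloor$, and fix distinct points $u^{(0)},\dots,u^{(J-1)}$ of $U$. There is one cell for each $v\in U^{k-1}$ and $0\le j<J$. It consists of the points whose address begins with $v$ and whose last digit $u_k$ has first coordinate $j$.

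Use (4) for the first $k-1$ steps, and let $y=z_k$ be the single bit $G_{u^{(j)}}(s_v)[1]$. Given $j$, it depends on $R$ bits of $s_v$, and hence on at most $R^2$ bits of $z_{k-1}$. So Lemma 4.1 applies again. The signs $(-1)^y$ are pseudorandom, and $M=|U|^{k-1}J$ satisfies the stated bound. □

Note that the network stores the arguments of the predicate and never the seed itself. The predicate in (5) is evaluated by the same nodes that read the next digit. This is why no layer is lost.

### 4.4 Refinement for arbitrary local generators

The hypergraph of an arbitrary local generator has no geometric structure. We can still use it if we let the digits be scalars.

**Proposition 4.6.** *Suppose that Assumption A holds and let $\delta>0$. For all large $n$ there are labellings of constant order, with $b$ pseudorandom, that have the following properties.*

*(a) $M\ge n^{(k-1)d+1-\delta}$ and $V=4^{-kd}$.*

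*(b) If $d=1$: the labelling is exact and $M\ge n^{k-\delta}$.*

*Proof.* Choose $\eta$ and $m$ as before. We use only the coordinate directions and $Q=4$. Let $q=(k-1)d+1$ and $\lambda=\lceil m^{\eta/(q+1)}\rceil$. Assumption A provides a generator of constant locality $D$ with blocks $G_0,\dots,G_{m-1}$ of length $\lambda$.

Let $j_1,\dots,j_q$ be the coordinates of $u_1,\dots,u_{k-1}$, followed by the first coordinate of $u_k$. There is one cell for each value of $(j_1,\dots,j_q)$, and its sign is $(-1)^{s_{j_1\cdots j_q}[1]}$. The signs are pseudorandom, $M=m^q$ and $V=4^{-kd}$. It remains to construct the layers.

*(b)* If $d=1$, then $q=k$. The rule $z_\ell=s_{j_1\cdots j_\ell}$ is a ridge program with memory $\lambda$ and locality $D$, and we take $y=z_k[1]$.

*(a)* We first arrange that all output bits use the same predicate. Append two constant bits $0$ and $1$ to every seed. Let $P_0$ be the predicate on $D'=2^D+D$ bits that reads a truth table and $D$ arguments and returns the corresponding entry. Any truth table can be read from the two constant bits. So there are indices $\varphi_r(j,c)\in[\lambda+2]$ with
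$$G_j(s)[c]=P_0\big(s[\varphi_1(j,c)],\dots,s[\varphi_{D'}(j,c)]\big),\qquad c\in[\lambda+2].$$

Applying this identity $q$ times shows that $s_{j_1\cdots j_q}[1]$ is a fixed predicate of the $R=(D')^q$ bits
$$y_\rho=\sum_{c_0,\dots,c_{q-1}}s_\emptyset[c_0]\prod_{i=1}^q\mathbf 1\{\varphi_{\rho_i}(j_i,c_i)=c_{i-1}\},\qquad\rho\in[D']^q,$$
where $c_q=1$. For each $\rho$ exactly one of the products is nonzero.

In the first $k-1$ steps, the program records all indicators $\mathbf 1\{\varphi_r(j_i,c)=c'\}$ for the coordinates $j_i$ of the current digit, and copies the earlier ones. In step $k$ it computes all the products. Given $j_q$, each product depends on at most $q-1$ recorded bits. The bits $y_\rho$ are linear in the products. The memory is $O(\lambda^{q+1})=O(m^\eta)$, so Lemma 4.1 gives layers of at most $n$ nodes for large $n$. □

### 4.5 Proof of the lower bounds

Fix a labelling. For a function $h$ with values in $[-1,1]$, let $\bar h_i$ be its mean on $\Omega_i$, and put
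$$\operatorname{cor}(h,b)=\frac1M\sum_{i=1}^Mb_i\bar h_i.$$

**Lemma 4.7.** *For every outcome of $b$ there is an $f\in\mathcal N_{k,n,d}$ with $\operatorname{cor}(\operatorname{sgn}f,b)\ge\kappa:=2^{-R}$. If the labelling is exact, or if one more hidden layer of $2^R$ nodes is allowed, there is a network that equals $b_i$ on $\Omega_i$ for all $i$.*

*Proof.* Some $\pi\in\{0,1\}^R$ equals $y^{(i)}$ for at least a fraction $\kappa$ of the cells. Let $\beta=(-1)^{P(\pi)}$. Consider the constant network $\beta$ and the network $\beta(1-2\operatorname{dist}_\pi(y))$. Both have the correct sign on these cells, and they have opposite signs on all other cells. So their correlations sum to at least $2\kappa$.

For an exact labelling take $1-2y$. With one more layer take $\sum_\pi(-1)^{P(\pi)}\sigma(1-\operatorname{dist}_\pi(y))$. □

Let $X$ be uniform either on the union of the cells or on the whole cube. Let $p$ be the probability that $X$ lies in a cell, so that $p=1$ or $p=V$. For $0<\theta\le1$ define the distribution $\mathcal D_b$ by
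$$E[Y\mid X]=\theta b_i\ \text{ on }\Omega_i,\qquad E[Y\mid X]=0\ \text{ outside the cells}.$$
Under $\mathcal D_b$ every classifier satisfies
$$\operatorname{err}(h)=\tfrac12-\tfrac12\,p\,\theta\operatorname{cor}(h,b).\tag{6}$$

If $\epsilon\le p\kappa/16$, we can choose a power of two $\theta\le1/2$ with
$$\frac{4\epsilon}{p\kappa}\le\theta<\frac{8\epsilon}{p\kappa}.\tag{7}$$
By (6) and Lemma 4.7, for every outcome $b$ of the labelling,
$$\operatorname{err}(h)\le\operatorname{opt}+\epsilon\quad\Longrightarrow\quad\operatorname{cor}(h,b)\ge\kappa/2.\tag{8}$$

For truly random signs such a correlation requires many examples.

**Lemma 4.8.** *Let $b$ be uniform on $\{-1,1\}^M$, and let $h$ be computed in any way from $N$ examples of $\mathcal D_b$. Then*
$$E|\operatorname{cor}(h,b)|\le M^{-1/2}+\begin{cases}\theta\sqrt{2pN/M}&\text{if }\theta\le1/2,\\ N/M&\text{if }\theta=1.\end{cases}$$

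*Proof.* Given the sample and the random choices of the learner, $h$ is fixed and the $b_i$ are independent. So $\operatorname{cor}(h,b)$ has conditional variance at most $1/M$. Its conditional mean is at most $M^{-1}\sum_i|E[b_i\mid\text{sample}]|$ in absolute value.

Let $N_i$ be the number of examples in $\Omega_i$, so that $EN_i=pN/M$. Given $N_i$, the expectation of $|E[b_i\mid\text{sample}]|$ is the total variation distance between $N_i$ independent signs of mean $\theta$ and $N_i$ independent signs of mean $-\theta$. This is at most $N_i$, which settles the case $\theta=1$.

For $\theta\le1/2$ the Kullback–Leibler divergence for one sign is $\theta\log\frac{1+\theta}{1-\theta}\le4\theta^2$. By Pinsker's inequality the distance is at most $\theta\sqrt{2N_i}$. Jensen's inequality completes the proof. □

In the remaining proofs we may assume that $\delta<1$.

**Proof of Theorems 3.2 and 3.4.** For Theorem 3.2, let $\alpha=kd$ and use Proposition 4.5(a) with $\delta/3$ in place of $\delta$. For its first statement take $p=1$ and $\epsilon_0=\kappa/16$. For its second statement take $p=V$, and note that $\epsilon\le n^{-\delta}\le p\kappa/16$ for large $n$.

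For Theorem 3.4, let $\alpha=(k-1)d+1$ and use Proposition 4.6(a) with $\delta/3$. Take $p=V=4^{-kd}$ and $\epsilon_0=p\kappa/16$.

In each case $pM\ge n^{\alpha-2\delta/3}$ for large $n$, and we choose $\theta$ by (7). Suppose that an efficient learner uses $N\le n^{\alpha-\delta}/\epsilon^2$ examples for infinitely many $n$. For these $n$ consider the following test of a given vector $b\in\{-1,1\}^M$.

1. Draw $N$ examples from $\mathcal D_b$ and run the learner to obtain $h$.
2. Estimate $\operatorname{cor}(h,b)$ from $n$ fresh uniform points of the union of the cells.
3. Accept if the estimate exceeds $\kappa/4$.

The error of the estimate tends to zero in probability. If $b$ comes from the labelling, then by (8) the test accepts with probability at least $2/3-o(1)$. If $b$ is uniform, then (7) gives
$$\frac{\theta^2pN}{M}\le\frac{64\,\epsilon^2N}{\kappa^2pM}\le\frac{64}{\kappa^2}\,n^{-\delta/3}.$$
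By Lemma 4.8 the test then accepts with probability $o(1)$.

The cells have a description of polynomial size, so the test is a randomized circuit of polynomial size. Its random bits can be fixed without lowering its advantage. This contradicts the pseudorandomness of $b$. □

**Proof of Theorem 3.5.** For (i) use Proposition 4.5(c) or 4.6(b), and for (ii) use Proposition 4.5(a), each with $\delta/2$. Take $p=\theta=1$. By Lemma 4.7 the distribution $\mathcal D_b$ satisfies $Y=f(X)$ for a network $f$ in the class.

By (6), a successful learner has $\operatorname{cor}(h,b)\ge1-2\epsilon$. If the stated bound fails for infinitely many $n$, then $N/M\to0$ along these $n$. For uniform $b$, Lemma 4.8 then gives $\operatorname{cor}(h,b)\to0$ in probability. The test above, with threshold $(1-2\epsilon)/2$, again contradicts pseudorandomness. □

**Proof of Theorem 3.3.** Use Proposition 4.5(b) with $\delta/3$. Take $p=1$, $\epsilon_0=\kappa/16$ and $\theta$ as in (7).

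For a fixed function $\psi$ with $|\psi|\le1$, the $t$-th moment of $\operatorname{cor}(\psi,b)$ is the same as for independent signs. By Khintchine's inequality it is at most $(t/M)^{t/2}$. Hence
$$\Pr\Big(|\operatorname{cor}(\psi,b)|>2\sqrt{t/M}\Big)\le2^{-t}.\tag{9}$$

Let $E_0$ denote the expectation when $Y$ is a uniform sign independent of $X$. For a query $\chi$, put $\psi(x)=(\chi(x,1)-\chi(x,-1))/2$. Then
$$E_{\mathcal D_b}\chi-E_0\chi=\theta\operatorname{cor}(\psi,b).$$
For large $n$ we have $2\sqrt{t/M}<\kappa/2$ and
$$2\theta\sqrt{t/M}\le\frac{16\epsilon}{\kappa}\,n^{-(kd-2\delta/3)/2}\le\tau.$$

Let the oracle answer $E_0\chi$ whenever this is within the tolerance, and the true expectation otherwise. Suppose that the learner makes at most $K$ queries. Fix its random choices and run it with the answers $E_0\chi$. This produces queries and a classifier $h$ that do not depend on $b$.

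By (9), with probability at least $1-(K+1)2^{-t}$ over $b$, these are the actual answers of the oracle and $\operatorname{cor}(h,b)<\kappa/2$. By (8) the learner then fails. It follows that $K+1\ge\frac23\,2^t$, and $t=n^{\Omega(1)}$. □

## 5 Discussion

For fixed depth and dimension, rectifier network classifiers have been shown to be agnostically learnable in polynomial time from $O(n^{kd}\log n/\epsilon^2)$ examples. Under Assumption B the exponent cannot be improved. The number of linear regions, which is usually studied as a measure of expressive power, is then also the measure of how much data an efficient learner needs in the worst case. In particular, no efficiently computable kernel and no polynomial-time training method attains the sample size (1) once $d\ge2$ or $k\ge3$. For one-dimensional input the exponent $k$ follows from Assumption A, also without noise and for the hinge loss.

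The results are asymptotic in $n$. The constant $\epsilon_0$ decreases quickly with $\delta$, and the running time in Theorem 3.1 is a polynomial of high degree. The hard networks have weights that grow with $n$, so the lower bounds do not apply to classes with a constant bound on the weights.

Two questions remain for $d\ge2$. The first is whether the exponent $kd$ follows from Assumption A alone. The second concerns learning without noise when all layers have size $n$. Under Assumption B the exponent for that problem lies between $(k-1)d+1$ and $kd$, and we do not know its value. In both cases the missing factor $n^{d-1}$ comes from the last hidden layer.
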